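# Partial Monotonicity in Submodular Maximization over Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonicity ratio $m$ of a set function bounds the value that can be lost by adding elements to a set. It has been studied for problems in which harmful elements may simply be discarded. We ask what it is worth when the constraint forces elements into the solution, as in maximization over the bases of a matroid. The optimal approximation ratio for this problem is $1-1/e$ for monotone submodular functions and $0$ for general ones, which suggests the answer $m(1-1/e)$.

We show that this answer is wrong for every $0<m<1$. For all $m\le 1-2/e\approx0.264$ the factor $1-1/e$ disappears, and the optimal approximation ratio is exactly $m$. In the same range, the correlation gap of $m$-monotone submodular functions is also exactly $m$. For larger $m$ we give upper and lower bounds that differ by less than $0.11$. Our algorithm applies to every solvable convex body, down-closed or not.

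## 1 Introduction

Many selection problems come with quotas that must be met exactly. A summary may need a prescribed number of items of each type, and an allocation may have to assign every task. The standard model for such problems is maximization of a submodular function over the bases of a matroid. In this model monotonicity makes a dramatic difference. Monotone functions admit a $(1-1/e)$-approximation [4], whereas general non-negative functions admit no constant approximation [18].

It is therefore natural to study the model through a continuous measure of monotonicity. A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ is *$m$-monotone* if $f(T)\ge m\cdot f(S)$ whenever $S\subseteq T$. The largest such $m\in[0,1]$ is its *monotonicity ratio*. This parameter was defined by Iyer [9], and independently by Mualem and Feldman [13], who studied it systematically. For nearly every algorithm they analyzed, the guarantee interpolates linearly between the monotone and non-monotone guarantees. All the constraints they considered are down-closed.

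For matroid bases, linear interpolation gives $m(1-1/e)$, and this ratio is easy to obtain. The function $f^{\downarrow}(S)=\min_{T\supseteq S}f(T)$ is monotone and submodular, lies between $mf$ and $f$, and can be evaluated by submodular minimization. Hence, one can run the algorithm of [4] on $f^{\downarrow}$. We know of no better previous guarantee for general matroids.

This reduction pays a factor $m$ for non-monotonicity and a factor $1-1/e$ for submodularity. Each loss is necessary on its own. Our main finding is that they cannot both occur in full, and that for small $m$ the second does not occur at all.

**Remark.** Our algorithm for matroid bases does not need to know $m$. Throughout, $f$ is accessed by a value oracle and the matroid by an independence oracle.

### 1.1 Our Results

Define
$$
\rho(m)=\min\left\{m,\ \ \frac{2m}{1+m}\Big(1-\frac1e\Big),\ \ m\Big(1-\frac1e\Big)+\frac{1-m}{2e}\right\}
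$$
and
$$
\bar\rho(m)=\min\left\{m,\ \ \Big(1-\frac1e\Big)\Big(1-\frac{1-m}{e}\Big)\right\}.
$$
Note that $\rho(m)=\bar\rho(m)=m$ for $m\le1-2/e$, and that $\rho(m)>m(1-1/e)$ for all $0<m<1$.

**Theorem 1.1.** *Consider maximizing a non-negative $m$-monotone submodular function over the bases of a matroid. For every constant $\varepsilon>0$, a randomized polynomial time algorithm obtains the ratio $\rho(m)-\varepsilon$, while the ratio $\bar\rho(m)+\varepsilon$ requires exponentially many value queries. In particular, the optimal ratio is $m$ for every $m\le1-2/e$.*

| $m$ | 0.1 | 0.25 | 0.4 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| Reduction, $m(1-1/e)$ | 0.063 | 0.158 | 0.253 | 0.316 | 0.474 | 0.632 |
| Algorithm, $\rho(m)$ | **0.1** | **0.25** | 0.361 | 0.408 | 0.520 | 0.632 |
| Inapproximability, $\bar\rho(m)$ | **0.1** | **0.25** | 0.4 | 0.5 | 0.574 | 0.632 |

Since $\bar\rho(m)<m$ for $m\ge0.521$, the optimal ratio follows the line $m$ up to some point between $0.264$ and $0.521$, and then leaves it. The theorem also shows that bases are strictly harder than independent sets for every $m<1/2$, because the latter admit the ratio $m(1-1/e)+(1-m)/e-o(1)$ [13].

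The same phenomenon appears in a purely probabilistic question. Let $F$ be the multilinear extension of $f$, and let $f^+(x)$ be the maximum of $\mathbb E[f(O)]$ over random sets $O$ with marginals $x$. The *correlation gap* of a class of functions is the infimum of $F(x)/f^+(x)$ over the class and over all $x$ with $f^+(x)>0$. It is $1-1/e$ for monotone submodular functions [2, 4] and $0$ for general non-negative ones [17].

**Theorem 1.2.** *The correlation gap of non-negative $m$-monotone submodular functions lies between $\rho(m)$ and $\bar\rho(m)$. In particular, it equals $m$ for every $m\le1-2/e$.*

The positive parts of these theorems are our main technical contribution. Both follow from one inequality, proved in Section 3. Section 4 turns this inequality into an algorithm, and Section 5 proves the negative parts. Appendix A extends the algorithm to DR-submodular functions.

Here is an informal reason why the two losses conflict. Losing the factor $m$ means that forced elements destroy most of the value of the optimal solution $O$. If the algorithm cannot tell $O$ from its own solution $S$, then $S$ contains a part that is as valuable as $O$ until the forced elements are added. Then $O\cup S$ has a subset of value about $2f(O)$, and so $f^{\downarrow}(O\cup S)$ is at least about $2m\cdot f(O)$. However, losing the factor $1-1/e$ as well requires $f^{\downarrow}(O\cup S)\approx f^{\downarrow}(O)\approx m\cdot f(O)$.

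### 1.2 Additional Related Work

Earlier guarantees for general non-monotone functions under constraints that are not down-closed depend on the constraint. Lee et al. [11] obtained $1/6-\varepsilon$ for matroids with two disjoint bases. Vondrák [18] obtained $\frac12(1-1/\nu)-o(1)$ for fractional base packing number $\nu\le2$. Over a general convex body $P$, the optimal ratio is $\frac14(1-\min_{x\in P}\|x\|_\infty)$ [14]. Similarly, Chekuri and Livanos [5] bounded the correlation gap in terms of $\|x\|_\infty$. All these bounds tend to $0$ in the worst case.

Our inequality has the form that Pedramfar and Aggarwal [16] call *upper-linearizability*, and the passage from such an inequality to an algorithm follows their framework. Inequalities of this form underlie the recent progress on down-closed constraints [1, 12], culminating in the optimal threshold of Chen et al. [6] for general non-negative functions.

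Two further ingredients come from earlier work. Our exponential weight is that of non-oblivious local search [8, 19]. Our trajectory combines the step of Measured Continuous Greedy [7] with its mirror image, and a similar pair of steps appears in Continuous Double Greedy [3].

## 2 Preliminaries and Basic Observations

Let $n=|\mathcal N|$. We write $\odot$ and $\vee$ for the coordinate-wise product and maximum, and $\mathbf 0$ and $\mathbf 1$ for the all-zeros and all-ones vectors. The random set $\mathtt R(x)$ contains each element $u$ independently with probability $x_u$. The multilinear extension of $f$ is $F(x)=\mathbb E[f(\mathtt R(x))]$.

If $f$ is submodular, then $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. Consequently, $F$ is concave along non-negative directions. Moreover, whenever all the points involved lie in $[0,1]^{\mathcal N}$,
$$
F(x+d)\le F(x)+\langle\nabla F(x),d\rangle\qquad\text{if } d\ge\mathbf 0\text{ or }d\le\mathbf 0, \tag{1}
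$$
$$
F(x+d)+F(x+d')\ge F(x+d+d')+F(x)\qquad\text{if } d,d'\ge\mathbf 0. \tag{2}
$$

The next lemma separates the benefit of adding elements to a set $O$ from the damage they cause. It is used only in the analysis.

**Lemma 2.1.** *Let $f$ be non-negative, $m$-monotone and submodular, and let $o$ be the characteristic vector of $O\subseteq\mathcal N$. There are non-negative monotone submodular functions $g,h$ whose multilinear extensions $G,H$ satisfy:*

1. *$H(\mathbf 0)=0$ and $H(\mathbf 1)=f(O)-G(\mathbf 0)$.*
2. *$F(o\vee y)\ge G(y)+H(\mathbf 1-y)$ for every $y\in[0,1]^{\mathcal N}$.*
3. *$G(y)\ge m\cdot F(w)$ whenever $\mathbf 0\le w\le o\vee y$.*

*Proof.* Write $f_O(T)=f(O\cup T)$, and define
$$
g(S)=\min_{T\supseteq S}f_O(T),\qquad h(S)=\min_{T\subseteq\mathcal N\setminus S}f_O(T)-g(\varnothing).
$$
Monotonicity, non-negativity and the first property are immediate. If $T_1,T_2$ attain $g(S_1),g(S_2)$, then $T_1\cup T_2$ and $T_1\cap T_2$ are candidates in the definitions of $g(S_1\cup S_2)$ and $g(S_1\cap S_2)$, respectively. Hence, $g$ inherits submodularity from $f_O$. The same argument applies to $h$, with the two candidates exchanged.

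Let $T^*$ minimize $f_O$, so that $f_O(T^*)=g(\varnothing)$. For every set $S$,
$$
f_O(S)\ge f_O(S\cup T^*)+f_O(S\cap T^*)-f_O(T^*)\ge g(S)+h(\mathcal N\setminus S).
$$
Taking expectation over $S=\mathtt R(y)$ gives the second property.

Finally, $m$-monotonicity gives $g(S)\ge m\cdot f(A)$ for every $A\subseteq O\cup S$. The third property follows by coupling the random sets so that $\mathtt R(w)\subseteq O\cup\mathtt R(y)$. ∎

## 3 A Linear Bound for Partially Monotone Functions

This section proves the inequality behind our positive results.

**Theorem 3.1.** *Let $f$ be non-negative, $m$-monotone and submodular, where $m>0$. For every $x\in[0,1]^{\mathcal N}$, the vector $V(x)$ defined in (5) below satisfies*
$$
F(x)+\langle V(x),o-x\rangle\ge\rho(m)\cdot f(O)
$$
*for every set $O\subseteq\mathcal N$, where $o$ is the characteristic vector of $O$.*

The vector $V(x)$ does not depend on $O$. Averaging over a random set $O$ with marginals $w$ therefore yields
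$$
F(x)+\langle V(x),w-x\rangle\ge\rho(m)\cdot f^+(w)\qquad\text{for all }x,w\in[0,1]^{\mathcal N}. \tag{3}
$$
The case $w=x$ is the lower bound in Theorem 1.2 (which is trivial for $m=0$).

### 3.1 A Trajectory Ending at $x$

Let $p>0$ be the largest number satisfying
$$
p(1-m)\le\frac me,\qquad p(1+m)\le m\Big(1-\frac1e\Big),\qquad p\le\frac1{2e}. \tag{4}
$$
These conditions correspond to the three terms in the definition of $\rho$, so
$$
\rho(m)=m(1-1/e)+p(1-m).
$$

Time runs over $s\in[0,2]$. Let $\chi(s)$ be the indicator of $s<1$, and let
$$
\omega(s)=\begin{cases}e^{s-1}-p&\text{if }s\le1,\\ 1-p(2-s)&\text{if }s\ge1,\end{cases}\qquad\qquad \lambda(s)=\frac{p}{\omega(s)}.
$$
The function $\omega$ is continuous and increasing, with $\omega(0)\ge p$ and $\omega(2)=1$. Thus, $\lambda$ is decreasing and at most $1$. Using a dot for the derivative in $s$, we also have $\dot\omega=\chi\omega+p$ for $s\ne1$.

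Given $x$ and a starting vector $\theta\in[0,1]^{\mathcal N}$, define vectors $b(s),r(s),z(s)$ by $b(0)=\theta$, $r(0)=\mathbf 1-\theta$, $z(0)=\mathbf 0$ and
$$
\dot b=-\lambda\,(\mathbf 1-x)\odot b,\qquad
\dot r=\lambda\,(\mathbf 1-x)\odot b-\chi\,x\odot r,\qquad
\dot z=\chi\,x\odot r.
$$
In each coordinate, these are the state probabilities of a Markov chain with three states. An element is either present since the start ($b$), absent ($r$), or present because it was added ($z$). In particular, the three vectors are non-negative and sum to $\mathbf 1$. The current point is $y=b+z=\mathbf 1-r$. Note that $z$ is constant on $[1,2]$.

**Lemma 3.2.** *One can choose $\theta$ so that $y(2)=x$ and $z(s)\ge s\cdot z(1)$ for every $s\in[0,1]$.*

*Proof.* The coordinates do not interact, so we treat all the vectors as scalars. Solving the equations gives $r(2)=(1-\theta)e^{-x}+\theta q$, where
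$$
q=(1-x)\int_0^2e^{-x\max\{1-s,0\}}\,\lambda(s)\,e^{-(1-x)\int_0^s\lambda(t)dt}\,ds.
$$
Let $I=\int_0^2e^{-x\max\{1-s,0\}}\lambda(s)\,ds$ and $J=\int_0^1e^{-x(1-s)}ds$. Then $q\le(1-x)I$, $J\le1$ and $xJ=1-e^{-x}$.

For $s\le1$ we have $e^{s-1}\lambda=p(1+\lambda)\le1/e$. For $s\ge1$ we have $\lambda\le p/(1-p)\le1/(2e-1)$. Since $\lambda\le1$ and $x\le1$, it follows that
$$
J-I\ge\int_0^1e^{s-1}(1-\lambda)\,ds-\int_1^2\lambda\,ds\ge1-\frac2e-\frac1{2e-1}>\frac1{30}.
$$
Hence, $q\le\frac{29}{30}(1-x)\le\frac{29}{30}e^{-x}$. The equation $r(2)=1-x$ is therefore solved by
$$
\theta=\frac{e^{-x}-(1-x)}{e^{-x}-q}\ge0,
$$
whose denominator is at least $1/(30e)$. Furthermore, $\theta\le x$. Indeed, this is equivalent to $xq\le(1-x)(1-e^{-x})$, which follows from $q\le(1-x)J$.

It remains to bound $z$. On $[0,1)$ we have $\dot r=\beta-xr$, where $\beta=\lambda(1-x)b$ is non-increasing. The derivative of $e^{xs}\dot r$ is $e^{xs}\dot\beta\le0$. Its initial value is
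$$
\dot r(0)=\lambda(0)(1-x)\theta-x(1-\theta)\le\theta-x\le0.
$$
Thus, $r$ is non-increasing on $[0,1]$, and $z$ is concave there. The claim follows since $z(0)=0$. ∎

From now on we use this $\theta$, and we omit the argument $s$ when it is clear. Define
$$
V(x)=\int_0^2\Big[(\chi\omega\,r+p\,b)\odot\nabla F(y)+\chi p\,r\odot\nabla F(z)\Big]\,ds. \tag{5}
$$

### 3.2 Analysis of the Trajectory

Fix a set $O$ with characteristic vector $o$. The first step uses only submodularity and non-negativity.

**Lemma 3.3.**
$$
F(x)+\langle V(x),o-x\rangle\ge\int_0^1\omega F(o\vee y)\,ds+p\int_0^2F(o\vee z)\,ds-p\int_1^2F(z+r\odot o)\,ds.
$$

*Proof.* We have $\dot\omega=\chi\omega+p$ and $\omega\dot y=\chi\omega\,x\odot r-p(\mathbf 1-x)\odot b$. Therefore,
$$
\begin{aligned}
&\frac{d}{ds}\big[\omega F(y)\big]+\big\langle(\chi\omega\,r+p\,b)\odot\nabla F(y),\,o-x\big\rangle\\
&\qquad=\chi\omega\big[F(y)+\langle\nabla F(y),r\odot o\rangle\big]+p\big[F(y)-\langle\nabla F(y),b\odot(\mathbf 1-o)\rangle\big]\\
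&\qquad\ge\chi\omega\,F(o\vee y)+p\,F(z+b\odot o).
\end{aligned}
$$
The inequality applies (1) twice, using $y+r\odot o=o\vee y$ and $y-b\odot(\mathbf 1-o)=z+b\odot o$. The derivative on the left integrates to $F(x)-\omega(0)F(\theta)\le F(x)$, and so
$$
F(x)+\int_0^2\big\langle(\chi\omega\,r+p\,b)\odot\nabla F(y),o-x\big\rangle ds\ge\int_0^1\omega F(o\vee y)\,ds+p\int_0^2F(z+b\odot o)\,ds. \tag{6}
$$

Let $\Delta=F(z+r\odot o)-F(z)$. Since $z+(b+r)\odot o=o\vee z$, Inequality (2) gives
$$
F(z+b\odot o)\ge F(o\vee z)-\Delta. \tag{7}
$$
For $s<1$, Inequality (1) and the equation $\dot z=x\odot r$ give
$$
\Delta\le\langle\nabla F(z),r\odot o\rangle=\frac d{ds}F(z)+\langle r\odot\nabla F(z),o-x\rangle.
$$
Over $[0,1]$, this derivative integrates to $F(z(1))-F(\mathbf 0)\le F(z(1))$. Over $[1,2]$, the term $-F(z)$ in $\Delta$ integrates to $-F(z(1))$. These two contributions cancel, leaving
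$$
\int_0^2\Delta\,ds\le\int_0^1\langle r\odot\nabla F(z),o-x\rangle\,ds+\int_1^2F(z+r\odot o)\,ds. \tag{8}
$$
The lemma follows by substituting (7) and (8) into (6). ∎

We bound the terms of Lemma 3.3 using the functions $G$ and $H$ of Lemma 2.1. The difficulty is that the added elements may damage $O$, which makes $H(\mathbf 1-z)$ decrease with time. The next lemma shows that the elements that are still absent compensate for this damage.

**Lemma 3.4.** $\displaystyle\int_0^1\omega H(r)\,ds+p\int_0^2H(\mathbf 1-z)\,ds\ge2p\,H(\mathbf 1)$.

*Proof.* For $s<1$,
$$
-\frac d{ds}H(\mathbf 1-z)=\langle\nabla H(\mathbf 1-z),x\odot r\rangle\le\langle\nabla H(r),r\rangle\le H(r).
$$
The first inequality holds because $r\le\mathbf 1-z$ implies $\mathbf 0\le\nabla H(\mathbf 1-z)\le\nabla H(r)$. The second follows from (1) and $H(\mathbf 0)=0$.

Hence, $H(\mathbf 1)-H(\mathbf 1-z(t))\le\int_0^{\min\{t,1\}}H(r)\,ds$ for all $t\in[0,2]$. Integrating over $t$, the left side of the lemma minus its right side is at least
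$$
\int_0^1\big(\omega-p(2-s)\big)H(r)\,ds=\int_0^1\Big[\frac1e-p(3-s)e^{-s}\Big]\cdot\big[e^sH(r(s))\big]\,ds. \tag{9}
$$

The first bracket is increasing in $s$, and its integral is $1/e-p(2-1/e)\ge0$. The second bracket is non-negative, and we claim that it is non-decreasing. Since $\dot r\ge-r$, we have $r(t)\ge e^{s-t}r(s)$ for $t\ge s$. Monotonicity and concavity along non-negative directions then give
$$
H(r(t))\ge H(e^{s-t}r(s))\ge e^{s-t}H(r(s)).
$$
By Chebyshev's integral inequality, the integral over $[0,1]$ of a product of non-decreasing functions is at least the product of their integrals. Thus, (9) is non-negative. ∎

*Proof of Theorem 3.1.* Let $\gamma_0=G(\mathbf 0)$ and $\gamma_1=G(z(1))$. The monotonicity of $G$ and the third property in Lemma 2.1 give
$$
\gamma_1\ge\gamma_0\ge m\cdot f(O),\qquad\text{and}\qquad F(z+r\odot o)\le\gamma_1/m\quad\text{for }s\in[1,2].
$$
For $s\in[0,1]$, Lemma 3.2 and the concavity of $G$ along non-negative directions give
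$$
G(y)\ge G(z)\ge G(s\cdot z(1))\ge(1-s)\gamma_0+s\gamma_1.
$$

We now apply the second property in Lemma 2.1 to the first two integrals in Lemma 3.3. By Lemma 3.4, the terms involving $H$ contribute at least $2pH(\mathbf 1)=2p(f(O)-\gamma_0)$. Since $\omega+p=e^{s-1}$ on $[0,1]$, we obtain
$$
\begin{aligned}
F(x)+\langle V(x),o-x\rangle
&\ge\int_0^1e^{s-1}\big[(1-s)\gamma_0+s\gamma_1\big]ds+p\gamma_1-\frac pm\gamma_1+2p\big(f(O)-\gamma_0\big)\\
&=\Big(1-\frac2e-2p\Big)\gamma_0+\Big(\frac1e-\frac{p(1-m)}m\Big)\gamma_1+2p\,f(O)\\
&\ge\Big(1-\frac1e-\frac{p(1+m)}m\Big)\gamma_0+2p\,f(O)\\
&\ge\Big[m\Big(1-\frac1e\Big)+p(1-m)\Big]f(O)=\rho(m)\cdot f(O).
\end{aligned}
$$
The second inequality uses $\gamma_1\ge\gamma_0$ and the first condition in (4). The last inequality uses $\gamma_0\ge m\cdot f(O)$ and the second condition in (4). ∎

## 4 Maximization subject to a Matroid Base Constraint

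We first treat an arbitrary non-empty compact convex set $P\subseteq[0,1]^{\mathcal N}$ that is *solvable*, meaning that linear functions can be maximized over it efficiently. Let $U=f(\varnothing)+\sum_uf(\{u\})$. By subadditivity, all values of $f$ lie in $[0,U]$, and we may assume $U>0$.

**Theorem 4.1.** *Given $m>0$, a non-negative $m$-monotone submodular function $f$, a solvable $P$ and $\delta\in(0,1)$, one can find in time polynomial in $n$ and $1/\delta$ a random point $x\in P$ with*
$$
\mathbb E[F(x)]\ge\rho(m)\cdot\max_{w\in P}f^+(w)-\delta U.
$$

The algorithm is projected ascent along $V$. To estimate $V(x)$, draw $s$ uniformly from $[0,2]$, draw $Y=\mathtt R(y(s))$ and $Z=\mathtt R(z(s))$, and set
$$
\hat V_u=2(\chi\omega r_u+pb_u)\big[f(Y\cup\{u\})-f(Y\setminus\{u\})\big]+2\chi pr_u\big[f(Z\cup\{u\})-f(Z\setminus\{u\})\big].
$$
Then $\mathbb E[\hat V]=V(x)$. Moreover, $|\hat V_u|\le2U$, because $\chi(\omega+p)\le1$, $p\le1$ and $r_u+b_u\le1$.

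> **Algorithm 1.**
> 1. Let $K=\lceil16n^2/\delta^2\rceil$ and $\eta=1/(2U\sqrt K)$. Pick any $x^1\in P$.
> 2. For $i=1,\dots,K$, draw an estimate $\hat V^i$ of $V(x^i)$, and let $x^{i+1}$ be the Euclidean projection of $x^i+\eta\hat V^i$ onto $P$.
> 3. Return a uniformly random point among $x^1,\dots,x^K$.

*Proof of Theorem 4.1.* We follow the usual analysis of projected gradient ascent [20]. Fix $w\in P$. Projection does not increase the distance to $w$, so
$$
\|x^{i+1}-w\|^2\le\|x^i-w\|^2-2\eta\langle\hat V^i,w-x^i\rangle+4\eta^2nU^2.
$$
Summing over $i$ and using $\|x^1-w\|^2\le n$ gives
$$
\frac1K\sum_{i=1}^K\langle\hat V^i,w-x^i\rangle\le\frac n{2\eta K}+2\eta nU^2=\frac{2nU}{\sqrt K}\le\frac{\delta U}2.
$$
Since $\mathbb E[\hat V^i\mid x^i]=V(x^i)$, Inequality (3) shows that the output has expected value at least $\rho(m)f^+(w)-\delta U/2$.

The remaining $\delta U/2$ covers finite precision. For any $\zeta>0$, the Frank–Wolfe method finds a point of $P$ within distance $\zeta$ of the projection using $O(n/\zeta^2)$ linear optimizations [10]. This adds at most $2\zeta\sqrt n$ to the squared distance in each step.

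The formulas in Lemma 3.2 involve only piecewise Lipschitz integrands and denominators bounded below by absolute constants. Hence, $s$ can be discretized, and the trajectory computed, to accuracy $\zeta$ in time polynomial in $n$ and $1/\zeta$. This changes each coordinate of $\mathbb E[\hat V]$ by $O(nU\zeta)$. It thus suffices to take $\zeta$ inverse polynomial in $n/\delta$. ∎

To obtain a base we use pipage rounding [4, 18]. Given a point $x$ in the base polytope of a matroid, it returns in polynomial time a random base $S$ with $\mathbb E[f(S)]\ge F(x)$. This holds for every submodular $f$, monotone or not.

*Proof of the positive part of Theorem 1.1.* Delete the loops of the matroid, and let $P$ be its base polytope. For every multiple $m'\in(0,1]$ of $\varepsilon/4$, run Algorithm 1 with parameter $m'$ and $\delta=\varepsilon^2/(2n+2)$, and round the result. Return the best base found.

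If $m\le\varepsilon$, there is nothing to prove. Otherwise, one of the values tried satisfies $m-\varepsilon/4\le m'\le m$. For this value, $f$ is $m'$-monotone, and $\rho(m')\ge\rho(m)-\varepsilon/2$ because $\rho$ is $2$-Lipschitz.

Let $OPT$ be an optimal base. Every set of size at most one is contained in a base, so $U\le(n+1)f(OPT)/m$. Hence, $\delta U\le(\varepsilon/2)f(OPT)$. By Theorem 4.1, the run with $m'$ yields expected value at least $(\rho(m)-\varepsilon)f(OPT)$. ∎

## 5 Inapproximability for a Matroid Base Constraint

We use Vondrák's symmetry gap technique [18], which Mualem and Feldman extended to $m$-monotone functions. Let a group $\mathcal G$ of permutations act on $\mathcal N$, and let $\bar x$ denote the average of a vector $x$ under this action. For a family $\mathcal F$ of feasible sets, let $P(\mathcal F)$ be the convex hull of their characteristic vectors. We need three definitions.

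- The problem $\max\{f(S):S\in\mathcal F\}$ is *strongly symmetric* if $f$ is invariant under $\mathcal G$ and the feasibility of a set depends only on the average of its characteristic vector.
- Its *symmetry gap* is $\max_{x\in P(\mathcal F)}F(\bar x)\big/\max_{x\in P(\mathcal F)}F(x)$.
- The *refinement* of $\mathcal F$ by a finite set $X$ consists of the sets $S\subseteq\mathcal N\times X$ for which the vector $\big(|S\cap(\{u\}\times X)|/|X|\big)_{u\in\mathcal N}$ lies in $P(\mathcal F)$.

**Theorem 5.1** ([13]). *Suppose that a strongly symmetric problem with a non-negative $m$-monotone submodular objective has symmetry gap $\gamma$. For every $\varepsilon>0$, a (possibly randomized) $(1+\varepsilon)\gamma$-approximation for maximizing such functions over refinements of its feasible family requires exponentially many value queries.*

Let $\mathcal N=A\cup B$, where $A=\{a_1,\dots,a_k\}$, $B=\{b_1,\dots,b_k\}$ and $k\ge2$. A set is feasible if it contains exactly one element of $A$ and exactly $k-1$ elements of $B$. Every refinement of this family is the family of bases of a partition matroid with two parts.

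For non-empty sets $A'\subseteq A$ and $B'\subseteq B$, define
$$
c_{A',B'}(S)=\mathbb 1[S\cap A'\ne\varnothing]\cdot\big(1-(1-m)\cdot\mathbb 1[B'\subseteq S]\big).
$$
Our two objectives are
$$
f_1=\sum_{i=1}^kc_{\{a_i\},\{b_i\}}\qquad\text{and}\qquad f_2=c_{A,B}.
$$
For $m=0$, the first is the instance of [18]. The functions $c_{A',B'}$ with $|B'|=1$ appear in [13], following [15].

**Lemma 5.2.** *The functions $f_1$ and $f_2$ are non-negative, $m$-monotone and submodular.*

*Proof.* All three properties are preserved by sums, so it suffices to consider the non-negative function $c=c_{A',B'}$. If $c(S)>0$ and $S\subseteq T$, then $c(T)\ge m\ge m\cdot c(S)$. Thus, $c$ is $m$-monotone.

The marginal contribution of $a\in A'\setminus S$ to $S$ is
$$
\mathbb 1[S\cap A'=\varnothing]\cdot\big(1-(1-m)\cdot\mathbb 1[B'\subseteq S]\big),
$$
and that of $b\in B'\setminus S$ is
$$
-(1-m)\cdot\mathbb 1[S\cap A'\ne\varnothing]\cdot\mathbb 1[B'\setminus\{b\}\subseteq S].
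$$
Both are non-increasing in $S$, and all other marginal contributions are zero. ∎

*Proof of the negative parts of Theorems 1.1 and 1.2.* Let $\mathcal G$ permute the indices $1,\dots,k$, acting on $A$ and $B$ simultaneously. Both problems are strongly symmetric. Every point of $P(\mathcal F)$ averages to the same point $x^*$, which equals $1/k$ on $A$ and $1-1/k$ on $B$. At this point,
$$
F_1(x^*)=m+\frac{1-m}k,\qquad F_2(x^*)=\Big(1-\big(1-\tfrac1k\big)^k\Big)\Big(1-(1-m)\big(1-\tfrac1k\big)^k\Big).
$$
The smaller of these values tends to $\bar\rho(m)$ as $k\to\infty$.

On the other hand, each feasible set $O_i=\{a_i\}\cup(B\setminus\{b_i\})$ has value $1$ under both objectives. The symmetry gaps are therefore at most $F_1(x^*)$ and $F_2(x^*)$. Applying Theorem 5.1 with a large enough $k$ completes the proof of Theorem 1.1.

For a uniformly random $i$, the set $O_i$ has marginals $x^*$. Hence, $f_1^+(x^*)\ge1$ and $f_2^+(x^*)\ge1$, which completes the proof of Theorem 1.2. ∎

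## 6 Conclusion

For $m\le1-2/e$, the monotonicity ratio is both the optimal approximation ratio over matroid bases and the correlation gap. In this range, the simple quadratic objective $f_1$ already exhibits the worst correlation gap of any $m$-monotone submodular function.

Our bounds do not match for $1-2/e<m<1$. We leave open the largest $m$ for which the ratio $m$ is achievable, and whether the optimal ratio equals the correlation gap beyond that point.

## Appendix A: Maximizing DR-submodular Functions over a General Convex Body

A function $\Phi\colon[0,1]^n\to\mathbb R_{\ge0}$ is *DR-submodular* if the gain from increasing one coordinate by a fixed amount is non-increasing in the starting point. It is $m$-monotone if $\Phi(y)\ge m\cdot\Phi(x)$ whenever $x\le y$.

**Corollary A.1.** *Let $\Phi$ be non-negative, DR-submodular, $L$-Lipschitz and bounded by $M$, and suppose it is $m$-monotone for a given $m>0$. For every solvable $P\subseteq[0,1]^n$ and $\varepsilon\in(0,1)$, one can find a random point $x\in P$ with*
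$$
\mathbb E[\Phi(x)]\ge\rho(m)\cdot\max_{w\in P}\Phi(w)-\varepsilon(L+M),
$$
*using value queries and time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* Let $k=\lceil n/\varepsilon^2\rceil$. For $S\subseteq[n]\times[k]$, let $f(S)$ be the value of $\Phi$ at the vector whose $i$-th coordinate is $|S\cap(\{i\}\times[k])|/k$. Then $f$ is non-negative, $m$-monotone and submodular.

Let $\tilde x$ be obtained from $x$ by repeating every coordinate $k$ times. Under $\mathtt R(\tilde x)$, the $i$-th fraction above has mean $x_i$ and variance at most $1/(4k)$. Therefore,
$$
|F(\tilde x)-\Phi(x)|\le L\sqrt{n/(4k)}\le\varepsilon L/2.
$$
Apply Theorem 4.1 to $f$ and the solvable set $\{\tilde x:x\in P\}$, with $\delta=\varepsilon/(nk+1)$. The corollary follows because $f^+\ge F$ and $U\le(nk+1)M$. ∎

## References

1. V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
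2. S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Correlation robust stochastic optimization. SODA 2010.
3. N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.
4. G. Călinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011. Preliminary version in IPCO 2007.
5. C. Chekuri and V. Livanos. On submodular prophet inequalities and correlation gap. arXiv:2107.03662.
6. S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
7. M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS 2011.
8. Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
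9. R. Iyer. Ph.D. thesis, University of Washington, 2015.
10. M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML 2013.
11. J. Lee, V. Mirrokni, V. Nagarajan and M. Sviridenko. Non-monotone submodular maximization under matroid and knapsack constraints. STOC 2009.
12. Y. Lu et al. Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. 2026.
13. L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. NeurIPS 2022. arXiv:2202.03051.
14. L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. AISTATS 2023.
15. S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. SODA 2011.
16. M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. NeurIPS 2024.
17. A. Rubinstein and S. Singla. Combinatorial prophet inequalities. SODA 2017.
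18. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
19. Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML 2022.
20. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
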